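\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{definition}
\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{defi}[teo]{Definition}
\newtheorem{oss}[teo]{Remark}
\newtheorem{es}[teo]{Example}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hG}{\widehat{G}_W}
\newcommand{\tQ}{\widetilde{Q}_{B,W}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{STEP (#1).}\ }

\begin{document}

\title{Minimax aspects of stationary birth--and--growth processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two successive pictures $X$ and $Y=(X+G)\cup B$ of a birth--and--growth process are observed in a cube of volume $n$ in $\bbR^d$, $d\ge2$. The growth $G$ is a compact subset of a fixed cube, with no regularity. The sets $X$ and $B$ are independent and stationary, have bounded range of dependence and vacancy probabilities bounded below, and are unions of translates of shapes from a compact family. For every such family, the Minkowski subtraction estimator of Aletti, Bongiorno and Capasso is proved to be minimax up to a constant factor, the loss being the wrongly forecast volume fraction. When the family consists of one convex body, the volumes of its smallest caps determine, up to logarithmic factors, the minimax rates for the growth and for the hitting function of $B$, the latter uniformly over all compact subsets of a fixed cube. In the plane these rates are exactly $n^{-1}$ and $n^{-1/2}$. In $\bbR^3$ the rate for the growth is $n^{-1}$ if the body has a ball as a summand, and only $n^{-1/2}$, up to logarithms, if it is a polytope.
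\end{abstract}

\section*{Introduction}

Crystallization of polymers and metals and the replication of DNA are commonly described by germs that appear at random and then expand (cf.\ \cite{cap03,her02,mol92}). In the set--valued description of Aletti, Bongiorno and Capasso \cite{abc,abc2}, two successive pictures of the process are linked by
\[
Y=(X+G)\cup B,
\]
where the Minkowski summand $G$ is the growth and the random closed set $B$ is the nucleation. No normal vector to the boundary is needed, so faceted and irregular crystals are allowed. In \cite{abc}, $G$ is estimated by a Minkowski subtraction, and the hitting function of the partly hidden set $B$ by a ratio of empirical functionals. The results there concern consistency as the window expands, one test set at a time in the case of $B$.

For a directly observed random set, Molchanov proved uniform laws of large numbers for the empirical hitting function \cite{mol87}; see \cite{mol97} for the stationary case and for further statistical theory. These results do not say how large a window is needed, whether other estimators can do better, or what the absence of smoothness costs. We are not aware of earlier minimax results for this model.

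This paper answers the three questions in the following setting, described in Section~\ref{sec:model}. The window is a cube of volume $n$ and $G$ lies in a known cube. The sets $X$ and $B$ are independent and stationary, with bounded range of dependence and vacancy probabilities bounded below. They are unions of translates of shapes from a compact family $\cC$, which may be thought of as the smallest viable nuclei. An estimator of $G$ is judged by the volume fraction that it forecasts wrongly. An estimator of the hitting function is judged by its largest error over all compact subsets of a fixed cube.

The first result (Theorem~\ref{teo:optimal}) holds for \emph{every} family $\cC$. The minimax risk for $G$ equals, up to constants that do not depend on $\cC$, the value of a deterministic extremal problem on Minkowski sums. The estimator of \cite{abc}, which makes no use of $\cC$, attains it.

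The second result (Theorems~\ref{teo:rateG} and~\ref{teo:rateB}) gives the rates when $\cC$ consists of an arbitrary convex body $C$. Let $t\,a(t)$ be the least volume of a cap of $C$ of depth $t$, and put
\begin{equation}\label{eq:psi}
\psi_\nu(n)=\sup_{0<t\le1}\ t\,\min\bigl\{1,(n\,a(t))^{-\nu}\bigr\}.
\end{equation}
Up to powers of $\log n$, the minimax rate is $\psi_1(n)$ for the growth and $\psi_{1/2}(n)$ for the hitting function. Calling $C$ \emph{rounded} if it has a Euclidean ball as a summand, we obtain in particular the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l|l}
 & growth & hitting function & logarithmic gap\\ \hline
$d=2$, any $C$ & $n^{-1}$ & $n^{-1/2}$ & none\\
$d\ge3$, $C$ rounded & $n^{-2/(d-1)}$ & $n^{-\min\{1/2,\,2/(d-1)\}}$ & hitting function, $d=5$\\
$d\ge3$, $C$ a polytope & $n^{-1/(d-1)}$ & $n^{-1/(d-1)}$ & both columns
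\end{tabular}
\end{center}
Thus corners cost nothing in the plane, while in space they halve the exponent for the growth. The exact logarithmic factors in the cases marked above remain open.

Several ideas are borrowed. The upper bound for $G$ uses the leave--one--out argument known for convex hulls \cite{efr65} and for intersection--closed classes \cite{hsw90}, together with Monge's observation that shortest routes do not cross. The comparison of caps with symmetric regions goes back to \cite{mac52,elr70,bl88}. The entropy bound of Section~\ref{sec:B} is of the kind proved by Dudley and Bronshtein for convex sets \cite{dud74,bro76}. Kneser's inequality for parallel sets was applied to learning problems by Jog \cite{jog20}. The extremal problem is a continuous relative of the induced matching problem of Ruzsa and Szemer\'edi \cite{rs78}. Our lower bound for it adapts Behrend's construction \cite{beh46}, in the form used by Beker for skew corner--free sets \cite{bek24}. We replace the sphere by a paraboloid and let the digit ranges grow doubly exponentially, which reduces the usual loss $\exp(c\sqrt{\log n})$ to a power of $\log n$.

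Section~\ref{sec:prel} collects the geometric tools. Section~\ref{sec:model} states the model and the risks. Section~\ref{sec:G} treats the growth, and Section~\ref{sec:B} the nucleation.

\section{Preliminary results}\label{sec:prel}

Let $d\ge2$ and $I_r=[-r,r]^d$. We write $|A|$ for the volume of a set, and $|x|_2$, $|x|_\infty$ for the Euclidean and maximum norms of a vector. For $A,F\subseteq\bbR^d$,
\[
A+F=\{x+y:x\in A,\ y\in F\},\qquad \check A=-A,\qquad A\ominus\check F=\{x:x+F\subseteq A\}.
\]
The law of a random closed set (RaCS) $X$ is determined by its hitting function $1-Q_X$, where $Q_X(K)=\bbP(X\cap K=\emptyset)$ for compact $K$ (see \cite{mat75}). Probability spaces are complete, so the suprema over compact sets taken below are measurable.

The notation $f\lesssim g$ means $f\le cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Positive constants $c$ may depend on $d$, on the parameters $R,q$ of Section~\ref{sec:model}, and on the body $C$ and the radius $r$ when these occur in the statement.

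Throughout, $C\subseteq I_1$ is a convex body with the origin in its interior, $h_C$ is its support function, and $\|x\|=\min\{\lambda\ge0:x\in\lambda C\}$ is its gauge. The gauge satisfies the triangle inequality but need not be even. For compact $F$ let $d_F(x)=\min_{y\in F}\|x-y\|$, with $d_\emptyset=\infty$. Then
\[
F+\lambda C=\{d_F\le\lambda\},\qquad d_F(x)\le d_F(w)+\|x-w\| .
\]
The \emph{cap} of depth $t$ in the unit direction $u$ is $\{x\in C:\scal xu\ge h_C(u)-t\}$. An \emph{apex} of the cap is a point $p\in C$ with $\scal pu=h_C(u)$. For $0<t\le1$ let $v(t)$ be the least volume of a cap of depth $t$, and let
\[
a(t)=v(t)/t .
\]
Shrinking $C$ towards an apex shows that each such cap contains a Euclidean ball of radius $\gtrsim t$.

\begin{pro}\label{pro:caps}
For $0<\tau,t\le1$ we have $\tau^{d-1}a(t)\le a(\tau t)\lesssim\tau^{(d-1)/2}a(t)$.
\end{pro}

\begin{proof}
The homothety of ratio $\tau$ about an apex maps a cap of depth $t$ into the parallel cap of depth $\tau t$. This gives the first inequality.

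Let $D$ be a cap of depth $t$, direction $u$ and volume $v(t)$. Put $h(x)=(\scal xu-h_C(u))/t$, so that $D=C\cap\{h\ge-1\}$. By John's theorem $z+E/d\subseteq D\subseteq z+E$ for a point $z$ and a centred ellipsoid $E$, whose norm we denote by $|\cdot|_E$. Then $|x|_E\lesssim|x|_2/t$ and $|h(x)-h(y)|\le\frac d2|x-y|_E$.

Let $x_0$ maximize $h(x)+\frac12|x-z|_E^2$ on $D$, and let $\varphi$ be the differential of this function at $x_0$. The maximum is non--negative, so $h(x_0)\ge-\frac12$. Expanding the quadratic function gives
\[
\varphi(x-x_0)\le-\tfrac12|x-x_0|_E^2,\qquad x\in D .
\]
Some $x\in D$ has $|x-x_0|_E\ge1/d$, so the norm of $\varphi$ dual to $|\cdot|_E$ is at least $1/(2d)$. It is also at most $1+d/2$.

For $0<\theta\le1/(8d^2)$ let $D'=\{x\in C:\varphi(x-x_0)\ge-\theta\}$. On $D'\cap D$ we have $|x-x_0|_E\le\sqrt{2\theta}$, and hence $h\ge-\frac34$. Since $D'$ is convex and contains $x_0$, it follows that $D'\subseteq D$. So $D'$ lies in the intersection of $x_0+\sqrt{2\theta}E$ with a slab of $E$--width at most $2d\theta$, and $|D'|\lesssim\theta^{(d+1)/2}v(t)$. Moreover $D'$ is a cap of depth $\gtrsim\theta t$. This proves $v(\tau t)\lesssim\tau^{(d+1)/2}v(t)$ for small $\tau$. For the other $\tau$ it follows from the monotonicity of $v$.
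\end{proof}

In particular $t^{d-1}\lesssim a(t)\lesssim t^{(d-1)/2}$. For a polytope, a cap at a vertex gives $a(t)\asymp t^{d-1}$. If $C$ is rounded, every cap contains a cap of the same depth of a ball of fixed radius, so $a(t)\asymp t^{(d-1)/2}$.

\begin{pro}[cf.\ \cite{kne51,sta76}]\label{pro:kneser}
If $F$ is compact and $\lambda\ge1$, then $|F+\lambda C|\le\lambda^d|F+C|$. Hence, for $F\subseteq I_r$ and $0\le t\le1$,
\[
|(F+(1+t)C)\setminus(F+C)|\lesssim t .
\]
\end{pro}

\begin{proof}
We recall the argument because $C$ is not symmetric. Let $F=\{y_1,\dots,y_k\}$, and let $V_j$ be the set of $x$ for which $j$ is the first index minimizing $\|x-y_j\|$. If $w$ lies between $y_j$ and $x$, then $\|w-y_i\|\ge\|x-y_i\|-\|x-w\|$, with equality for $i=j$. So $V_j$ is star--shaped about $y_j$, and $|V_j\cap(y_j+\lambda C)|\le\lambda^d|V_j\cap(y_j+C)|$. Summing over $j$ settles the finite case. In general, for each $\delta>0$ there is a finite $F'\subseteq F$ with $F+\lambda C\subseteq F'+(\lambda+\delta)C$, and we let $\delta\to0$.
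\end{proof}

The \emph{lens} from $y$ to $x$ is the set of points that can be visited with a detour of at most $t$:
\[
L_t(y,x)=\{w:\|w-y\|+\|x-w\|\le\|x-y\|+t\}.
\]

\begin{pro}\label{pro:lens}
If $\|x-y\|\ge\frac14$ and $0<t\le1$, then $|L_t(y,x)|\gtrsim a(t)$.
\end{pro}

\begin{proof}
We may take $y=0$ and $x=lz$ with $\|z\|=1$ and $l\ge\frac14$. Let $D=(1+t)C-z$, which contains $tC$, and let $M=D\cap\check D$.

Let $u$ be the centroid of the polar body $D^*$. By Minkowski's centroid inequality (see \cite{sch14}), $u-D^*\subseteq d(D^*-u)$. So for each $\xi\in D^*$ there is $\xi'\in D^*$ with $-\xi=d\xi'-(d+1)u$. If $w\in D$ and $\scal wu\ge0$, this gives $\scal{-w}{\xi}\le d$ for all $\xi\in D^*$, and therefore $w\in dM$. These points $w$ form either all of $D$ or a cap of $D$ of depth $\gtrsim t$. By Proposition~\ref{pro:caps}, $|M|\gtrsim v(t)$.

Let $\mu=\frac1{12}$, $\theta\in[\mu,2\mu]$ and $w\in M$. Since $\|z\pm w\|\le1+t$,
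\[
\|\theta z+\mu w\|\le\theta+\mu t,\qquad\|(l-\theta)z-\mu w\|\le l-\theta+\mu t .
\]
Thus $\theta z+\mu M\subseteq L_t(0,x)$. If the sets corresponding to $\theta>\theta'$ meet, then $(\theta-\theta')z\in2\mu M$, which forces $\theta-\theta'\le2\mu t$. So the lens contains at least $1/(3t)$ disjoint translates of $\mu M$.
\end{proof}

\section{A Birth--and--Growth process with prescribed shapes}\label{sec:model}

\begin{defi}
A \emph{shape class} is a non--empty family $\cC$ of non--empty compact subsets of $I_1$ that is closed in the Hausdorff metric. A \emph{$\cC$--set} is a closed set, possibly empty, that is a union of translates of members of $\cC$.
\end{defi}

Finite unions of $\cC$--sets, and sums of a $\cC$--set and a compact set, are $\cC$--sets. Given a $\cC$--set $F$ and a cube $U$, let $F[U]$ be the union of all translates of members of $\cC$ contained in $F\cap U$. Since $\cC$ is compact, $F[U]$ is a compact $\cC$--set, and
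\begin{equation}\label{eq:local}
F\cap(z+I_r)\subseteq F[z+I_{r+2}] .
\end{equation}
If $\cC=\{C\}$, every $\cC$--set $F$ equals $(F\ominus\check C)+C$.

The process of \cite{abc} is defined by $\Theta_0=B_0$ and $\Theta_k=(\Theta_{k-1}+G_k)\cup B_k$. If all nucleations are $\cC$--sets and all growths are compact, every $\Theta_k$ is a $\cC$--set. We study one step,
\[
Y=(X+G)\cup B .
\]
Fix a shape class $\cC$, an integer $R\ge30$ and $q\in(0,1)$, and assume the following.

\begin{itemize}
\item[\textbf{(A-1)}] $G$ is a non--random compact set with $0\in G\subseteq I_R$.
\item[\textbf{(A-2)}] $X$ and $B$ are independent stationary RaCS, and almost surely $\cC$--sets.
\item[\textbf{(A-3)}] If two closed sets $U,U'$ are at $|\cdot|_\infty$--distance greater than $R$, then $X\cap U$ and $X\cap U'$ are independent. The same holds for $B$.
\item[\textbf{(A-4)}] $Q_X(I_{2R})\ge q$ and $Q_B(\{0\})\ge q$.
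\end{itemize}

Assumption (A-4) says that neither the old crystals nor the new ones hide everything. A random growth independent of $(X,B)$ is covered by conditioning. The number $30$ only leaves room for the constructions in the lower bounds.

The window is $W=[0,s]^d$, with $s\ge10R$ an integer, and we put
\[
n=|W|,\qquad W_r=[r,s-r]^d .
\]
An estimator is a measurable function of $(X\cap W,Y\cap W)$. Different sets $G$ may give the same $X+G$, so a proposed growth is judged by its effect. For a fixed compact set $G'$, let
\[
\ell(G')=\bbP\bigl(0\in(X+G')\,\triangle\,(X+G)\bigr).
\]
Evaluated at an estimator, $\ell$ is the volume fraction wrongly forecast on an independent specimen. The minimax risks are
\[
\cR_G(n)=\inf_{\widehat G}\ \sup\ \bbE\,\ell(\widehat G),\qquad
\cR_B(n)=\inf_{\widehat Q}\ \sup\ \bbE\sup_{K\subseteq I_R}|\widehat Q(K)-Q_B(K)| .
\]
The unlabelled suprema are over all models satisfying (A-1)--(A-4). The sets $\widehat G$ and $K$ are compact, and the estimators may depend on $\cC$, $R$ and $q$.

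\section{Optimal estimators of $G$}\label{sec:G}

The edge--corrected estimator denoted by $\widehat G^1_W$ in \cite{abc} is
\[
\hG=\{g\in I_R:\ g+(X\cap W_R)\subseteq Y\}.
\]
It contains $G$. We shall compare its risk with the following deterministic quantity.

\begin{defi}
An \emph{$m$--system} consists of compact $\cC$--sets $A_1,\dots,A_m\subseteq I_3$ and compact sets $G_1,\dots,G_m\subseteq I_1$, any of which may be empty. With $G_{-i}=\bigcup_{j\ne i}G_j$, its \emph{private parts} are
\[
P_i=(A_i+G_i)\setminus(A_i+G_{-i}).
\]
Let $\rho(m)$ be the supremum of $\frac1m\sum_i|P_i|$ over all $m$--systems.
\end{defi}

In words, $P_i$ is the region that the crystal $A_i$ reaches only through the piece $G_i$ of the growth.

\begin{pro}\label{pro:rho}
\leavevmode
\begin{itemize}
\item[(1)] $\rho(m)$ is non--increasing, $m\rho(m)$ is non--decreasing, and $\rho(1)\ge1$.
\item[(2)] If the $A_i$ and $G_i$ are only required to lie in $I_r$, then $\sum_i|P_i|\lesssim m\rho(m)$.
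\end{itemize}
\end{pro}

\begin{proof}
(1) Deleting the pair with the smallest $|P_i|$ can only enlarge the other private parts. Adding an empty pair changes none of them. For $m=1$ take $A_1\in\cC$ and $G_1=I_1$.

(2) Cover $I_r$ by finitely many cubes $z+I_1$. For two centres $z,z'$, the sets $A_i[z+I_3]-z$ and $(G_i-z')\cap I_1$ form an $m$--system. By \eqref{eq:local}, $P_i$ is covered by the $i$--th private parts of these systems, translated by $z+z'$.
\end{proof}

The next proposition modifies a system so that each crystal reveals the presence of one piece of the growth and nothing about the others.

\begin{pro}\label{pro:mask}
Let an $m$--system be given and let $e=(13,0,\dots,0)$. For $S\subseteq\{1,\dots,m\}$ put $G_S=\bigcup_{j\in S}G_j$ and
\[
Z_i=A_i\cup(e+A_i+G_{-i}),\qquad\Gamma_S=\{0\}\cup(e+G_S)\cup(2e+I_2).
\]
Then $F_i=Z_i+\Gamma_\emptyset$ is disjoint from $e+P_i$, and
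\begin{equation}\label{eq:mask}
Z_i+\Gamma_S=\begin{cases}F_i\cup(e+P_i),&i\in S,\\ F_i,&i\notin S.\end{cases}
\end{equation}
\end{pro}

\begin{proof}
Since $G_{-i}+G_S\subseteq I_2$, the sum $Z_i+\Gamma_S$ is the union of
\[
A_i,\qquad e+A_i+(G_{-i}\cup G_S),\qquad 2e+A_i+I_2,\qquad 3e+A_i+G_{-i}+I_2 .
\]
These sets lie in the disjoint cubes $ke+I_6$, $k=0,1,2,3$. Only the second depends on $S$. It equals $e+A_i+G_{-i}$, with $e+P_i$ added exactly when $i\in S$.
\end{proof}

\begin{oss}\label{oss:boolean}
Each $\Gamma_S\subseteq I_{28}$ satisfies (A-1). Each $Z_i\subseteq I_{17}$ is a $\cC$--set of $|\cdot|_\infty$--diameter at most $20$. Let $\Phi_1,\dots,\Phi_m$ be independent stationary Poisson processes of germs, with intensities $\lambda_1,\dots,\lambda_m$. The Boolean model $\Xi=\bigcup_i(\Phi_i+Z_i)$ is a stationary $\cC$--set satisfying (A-3), and
\begin{equation}\label{eq:boolean}
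Q_\Xi(K)=\exp\Bigl(-\sum_i\lambda_i|Z_i+\check K|\Bigr).
\end{equation}
From now on $\lambda>0$ is defined by $\exp(-2\lambda|I_{2R+17}|)=q$. If $\sum_i\lambda_i\le2\lambda$, then $Q_\Xi(I_{2R})\ge q$, so $\Xi$ is admissible as $X$ or as $B$.
\end{oss}

\begin{teo}\label{teo:optimal}
For every shape class $\cC$, under (A-1)--(A-4),
\[
\cR_G(n)\ \asymp\ \sup\bbE\,\ell(\hG)\ \asymp\ \rho(n),
\]
with constants that depend only on $d$, $R$ and $q$.
\end{teo}

\begin{proof}
It suffices to bound the risk of $\hG$ from above and that of any estimator from below.

\step1 Let $z_1,\dots,z_m$ be the points of $(3R,\dots,3R)+6R\,\bbZ^d$ in $W_{3R}$, so that $n\lesssim m\le n$. Let $X_i,Y_i,B_i$ be the translates of $X,Y,B$ by $-z_i$, and define
\[
A_i=X_i[I_{R+3}],\qquad H_i=\{g\in I_R:g+(X_i\cap I_{R+3})\subseteq Y_i\},\qquad G_i=I_R\cap\bigcap_{j\ne i}H_j .
\]
Since $z_j+I_{R+3}\subseteq W_R$, we have $G\subseteq\hG\subseteq G_i$, and so $\ell(\hG)\le\ell(G_i)$.

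For $j\ne i$ we have $G_j\subseteq H_i$, hence $A_i+G_{-i}\subseteq Y_i$. By \eqref{eq:local}, $I_1\cap(X_i+G_i)\subseteq A_i+G_i$. Therefore
\[
U_i:=\bigl(I_1\cap(X_i+G_i)\bigr)\setminus Y_i\ \subseteq\ (A_i+G_i)\setminus(A_i+G_{-i}),
\]
and Proposition~\ref{pro:rho} gives $\sum_i|U_i|\lesssim m\rho(m)\le n\rho(n)$ almost surely.

The set $G_i$ is determined by $X$ and $B$ on $\bigcup_{j\ne i}(z_j+I_{3R+3})$. Given $G_i$, the set $U_i$ is determined by $X$ and $B$ on $z_i+I_{R+1}$. These two regions are at distance at least $2R-4>R$. By (A-2)--(A-4) and Fubini's theorem,
\[
\bbE|U_i|=2^d\,Q_B(\{0\})\,\bbE\,\ell(G_i)\ge q\,\bbE\,\ell(\hG).
\]
Summing over $i$ gives $\bbE\,\ell(\hG)\lesssim\rho(n)$.

\step2 Fix an $n$--system. Let $X$ be the Boolean model of Remark~\ref{oss:boolean} with all $\lambda_i=\lambda/n$. Let $B=\emptyset$ and $G=\Gamma_S$, where $S$ is a uniformly distributed subset of $\{1,\dots,n\}$ independent of the germs. Let $X'$ be an independent copy of $X$. The maximal risk of an estimator $\widehat G$ is at least the probability that $0\in(X'+\widehat G)\,\triangle\,(X'+\Gamma_S)$.

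Let $E_i$ be the event that $X$ has no germ of type $i$ in $W+I_{45}$. Then $\bbP(E_i)\gtrsim1$. By \eqref{eq:mask}, on $E_i$ the observed pictures do not depend on whether $i\in S$.

Let $E_i'$ be the event that $X'$ has exactly one germ in $I_{45}$, that this germ has type $i$, and that it lies in $-(e+P_i)$. These events are disjoint, and
\[
\bbP(E'_i)=\frac\lambda n\,|P_i|\exp(-\lambda|I_{45}|).
\]
By \eqref{eq:mask}, on $E_i'$ we have $0\in X'+\Gamma_S$ if and only if $i\in S$.

Condition on all germs and on $S\setminus\{i\}$. On $E_i\cap E_i'$ the set $X'+\widehat G$ is then fixed, so it is wrong at the origin with probability $\frac12$. The maximal risk is therefore at least
\[
\frac12\sum_i\bbP(E_i)\bbP(E_i')\gtrsim\frac1n\sum_i|P_i| .
\]
Taking the supremum over $n$--systems gives $\cR_G(n)\gtrsim\rho(n)$.
\end{proof}

Some restriction on the shapes is needed for any uniform rate to exist.

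\begin{es}
Let $\cC=\{\{0\}\}$, so that every closed set is a $\cC$--set. Take
\[
A_i=\{x\in[0,1]^d:4^ix_1\in\bbZ+[0,\tfrac18]\},\qquad G_i=\{(4^{-i}/2,0,\dots,0)\}.
\]
Then $4^ix_1\in\bbZ+[0,\frac14]$ on $A_i+G_{-i}$, while $4^ix_1\in\bbZ+[\frac12,\frac58]$ on $A_i+G_i$. Hence $\rho(n)\ge\frac18$ for all $n$, and no estimator is uniformly consistent.
\end{es}

\paragraph{Convex nuclei.}
For the rest of this section $\cC=\{C\}$, and $\psi_\nu$ is given by \eqref{eq:psi}. If $a(t)\asymp t^\alpha$, then $\psi_\nu(n)\asymp n^{-\min\{\nu,1/\alpha\}}$.

\begin{pro}\label{pro:upper}
For all $m\ge1$, $\ m^{-\min\{1,\,2/(d-1)\}}\lesssim\rho(m)\lesssim\psi_1(m)$.
\end{pro}

\begin{proof}
We begin with the upper bound. Take an $m$--system and write $A_i=K_i+C$ with $K_i\subseteq I_3$ compact. Only indices with $P_i\ne\emptyset$ are considered. Let $x_i^*$ maximize $d_{K_i+G_{-i}}$ on $A_i+G_i$, and put
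\[
t_i=\min\{1,\ d_{K_i+G_{-i}}(x_i^*)-1\}>0 .
\]
Then $|P_i|\lesssim t_i$. This follows from Proposition~\ref{pro:kneser} if $t_i<1$, and from $P_i\subseteq I_4$ otherwise.

Write $x_i^*=k_i+x_i$ with $k_i\in K_i$, $x_i\in g_i+C$ and $g_i\in G_i$. Then
\[
\|x_i-g_i\|\le1,\qquad\|x_i-g_j\|\ge1+t_i\quad(j\ne i).
\]
The sets
\[
O_i=\{w:\|w-g_i\|+\|x_i-w\|<1+t_i\}\subseteq I_3
\]
are pairwise disjoint. Indeed, a point of $O_i\cap O_j$ would give $\|x_i-g_j\|+\|x_j-g_i\|<2+t_i+t_j$.

If $\|x_i-g_i\|\ge\frac14$, then $O_i\supseteq L_{t_i/2}(g_i,x_i)$. Otherwise $O_i\supseteq g_i+\frac14(C\cap\check C)$. In both cases $|O_i|\gtrsim a(t_i)$, by Propositions~\ref{pro:caps} and~\ref{pro:lens}. Hence $\sum_ia(t_i)\lesssim1$. By \eqref{eq:psi}, $t\le\psi_1(m)(1+m\,a(t))$ for all $t\in(0,1]$, and so $\sum_it_i\lesssim m\psi_1(m)$.

For the lower bound, $\rho(m)\ge1/m$ by Proposition~\ref{pro:rho}. Next choose unit vectors $u_1,\dots,u_m$ with $\scal{u_i}{u_j}\le1-t$ for $i\ne j$, where $m^{-2/(d-1)}\lesssim t\le1$. Let $G_i=\{u_i\}$ and
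\[
A_i=C+\{x:|x|_2\le1,\ \scal x{u_i}\le0\}.
\]
On $A_i+G_{-i}$ we have $\scal x{u_i}\le h_C(u_i)+1-t$. So $P_i$ contains a translate of the set $\{x:|x|_2\le1,\ -t<\scal x{u_i}\le0\}$, whose volume is $\gtrsim t$.
\end{proof}

The flat crystals just used detect only the convex hull of the growth. To match the upper bound for a body with corners, we need crystals with an arithmetic structure.

\begin{pro}\label{pro:lower}
For $n\ge2$ and $\nu\in\{\frac12,1\}$,
\[
\max_{1\le k\le n}\Bigl(\frac kn\Bigr)^{\nu}\rho(k)\ \gtrsim\ \frac{\psi_\nu(n)}{(\log n)^{6(d-1)}} .
\]
\end{pro}

\begin{proof}
Let $t_0\le\frac13$ be the radius of a Euclidean ball about the origin contained in $C$. Fix $0<t\le t_0$ and put $\Lambda=(\log(1/t))^{3(d-1)}$. We shall find an integer $m$ with
\begin{equation}\label{eq:goal}
m\gtrsim\frac1{\Lambda\,a(t)},\qquad\rho(m)\gtrsim\frac t\Lambda .
\end{equation}
Then $k=\min\{m,n\}$ gives $(k/n)^\nu\rho(k)\gtrsim\Lambda^{-2}\,t\min\{1,(n\,a(t))^{-\nu}\}$. This deals with $1/n\le t\le t_0$ in \eqref{eq:psi}. The other values of $t$ contribute $\lesssim n^{-\nu}$ to \eqref{eq:psi} and are dealt with by $k=1$.

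\step1 \emph{Coordinates.} Let $D$ be a cap of depth $t$ and volume $v(t)$, with direction $u$ and apex $p$. Put $f=tp/h_C(u)$ and $T=(D+\check D)\cap u^\perp$. Then $\scal fu=t$, $|f|_2\lesssim t$, and the segment from $p-f$ to $p$ lies in $D$. Hence every point of $D$ has the form $p+w+hf$ with $w\in T$ and $-1\le h\le0$.

The body $D+\check D$ contains the convex hull of $T\cup\{f\}$, and $|D+\check D|\le\binom{2d}d|D|$ by the Rogers--Shephard inequality (see \cite{sch14}). So $T$ has $(d-1)$--dimensional volume $\lesssim a(t)$. Also, $T$ is symmetric and contains a $(d-1)$--dimensional ball of radius $\gtrsim t$.

Let $\delta=1/(6d)$. By John's theorem there is an orthogonal basis $f_1,\dots,f_{d-1}$ of $u^\perp$ with
\[
T\subseteq\Bigl\{\sum_kx_kf_k:|x|_\infty\le\delta\Bigr\},\qquad\prod_k|f_k|_2\lesssim a(t),\qquad|f_k|_2\gtrsim t .
\]
Write $[x,h]=\sum_kx_kf_k+hf$. Shrinking a point of $C$ towards $p$ until it enters $D$, we obtain
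\begin{equation}\label{eq:cone}
p+[x,h]\in C\quad\Longrightarrow\quad h\le0\ \text{ and }\ |x|_\infty\le\delta\max\{1,-h\}.
\end{equation}
Put $N_k=\lceil c_0/|f_k|_2\rceil$, with a small constant $c_0$ to be fixed below. Then $N_k\lesssim1/t$ and $\prod_kN_k\gtrsim1/a(t)$.

\step2 \emph{Digits.} Let $\beta_1=1$ and $\beta_{j+1}=8\beta_j^2$. Then
\[
8\beta_j=8^{2^{j-1}},\qquad\sum_{i<j}\beta_i^2\le\frac{\beta_j}7,\qquad\prod_{i<j}\beta_i=\frac{\beta_j}{8^{j-1}} .
\]
For an integer $N\ge1$, let $J$ be the largest index with $\beta_J\le N$. Put $l_j=\beta_j$ for $j<J$ and $l_J=\min\{\beta_J,\lfloor N/\beta_J\rfloor\}$, so that $N/8\le l_J\beta_J\le N$. A \emph{string for $N$} is a vector $(b_1,\dots,b_J)$ of integers with $0\le b_j<l_j$. Each string satisfies $\sum_jb_j\beta_j\le N-1$. The number of strings is at least $N/8^J\gtrsim N/\log^3(8N)$.

Let $\mathcal B$ be the set of arrays $b=(b_{kj})$ whose $k$--th row is a string for $N_k$, for $k=1,\dots,d-1$. Its cardinality $m$ satisfies the first part of \eqref{eq:goal}. For an integer array $z$ of the same shape, define $\pi(z)\in\bbZ^{d-1}$ by $\pi(z)_k=\sum_jz_{kj}\beta_j$.

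Suppose that $|z_{kj}|\le2\beta_j$ for all $k,j$. In a non--zero row, the sum of the numbers $|z_{kj}|\beta_j$ before the last non--zero one is at most $\frac27$ of that last number. Hence, for $b\in\mathcal B$,
\begin{equation}\label{eq:digits}
|\scal zb|\le\sum_{k,j}|z_{kj}|\beta_j\le2d\,|\pi(z)|_\infty .
\end{equation}
In particular $\pi(z)=0$ only if $z=0$.

\step3 \emph{The system.} For $b,\xi\in\mathcal B$ define
\[
g_b=[\pi(b),-\scal bb],\qquad y_{b,\xi}=[\pi(\xi),-2\scal\xi b],
\]
\[
G_b=\{g_b\},\qquad A_b=\bigcup_{\xi\in\mathcal B}(y_{b,\xi}+C).
\]
We have $0\le\scal\xi b\le\sum_k(N_k-1)$ for all $\xi,b\in\mathcal B$. Moreover $|f|_2\lesssim|f_k|_2$ and $(N_k-1)|f_k|_2\le c_0$. So, for $c_0$ small enough, all the points $g_b$ and $y_{b,\xi}$ lie in $I_1$, and we have an $m$--system.

Let $D^\circ$ be the cap $D$ without its base. We claim that
\begin{equation}\label{eq:tips}
(y_{b,\xi}+g_b+D^\circ)\cap(y_{b,\xi'}+g_{b'}+C)=\emptyset\qquad\text{if }(\xi',b')\ne(\xi,b).
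\end{equation}
Put $z=\xi'+b'-\xi-b$. A direct computation gives
\[
y_{b,\xi'}+g_{b'}-y_{b,\xi}-g_b=[\pi(z),\eta],\qquad\eta=-2\scal zb-\scal{b'-b}{b'-b}.
\]
A common point in \eqref{eq:tips} yields $p+[x,h]\in D^\circ$ and $p+[x',h']\in C$ with
\[
x=x'+\pi(z),\qquad-1<h=h'+\eta .
\]
If $z=0$, then $b'\ne b$, so $h\le\eta\le-1$, a contradiction. If $z\ne0$, then $\zeta=|\pi(z)|_\infty\ge1$, and \eqref{eq:digits} gives $-h'<\eta+1\le4d\zeta+1$. By \eqref{eq:cone},
\[
\zeta\le|x|_\infty+|x'|_\infty\le\delta(4d\zeta+2)<\zeta,
\]
again a contradiction. This proves \eqref{eq:tips}.

By \eqref{eq:tips}, the $m$ sets $y_{b,\xi}+g_b+D^\circ$, $\xi\in\mathcal B$, are disjoint and contained in $P_b$. Thus $|P_b|\ge m\,t\,a(t)\gtrsim t/\Lambda$ for every $b$, which completes \eqref{eq:goal}.
\end{proof}

\begin{teo}\label{teo:rateG}
Let $\cC=\{C\}$ for a convex body $C$, and assume (A-1)--(A-4). Then
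\[
\frac{\psi_1(n)}{(\log n)^{6(d-1)}}\ \lesssim\ \cR_G(n)\ \lesssim\ \psi_1(n).
\]
If $d=2$, then $\cR_G(n)\asymp n^{-1}$. If $d\ge3$ and $C$ is rounded, then $\cR_G(n)\asymp n^{-2/(d-1)}$.
\end{teo}

\begin{proof}
By Proposition~\ref{pro:rho}, the maximum in Proposition~\ref{pro:lower} equals $\rho(n)$ when $\nu=1$. Now combine Theorem~\ref{teo:optimal} with Propositions~\ref{pro:upper} and~\ref{pro:lower}. In the two special cases the bounds of Proposition~\ref{pro:upper} match, because $a(t)\gtrsim t$ and $a(t)\asymp t^{(d-1)/2}$ respectively.
\end{proof}

\section{Uniform estimation of the Hitting Function of $B$}\label{sec:B}

Let $V=W_{3R}$. For a closed set $F$ and a compact $K\subseteq I_R$, put
\[
\widehat Q_F(K)=\frac{|\{y\in V:F\cap(y+K)=\emptyset\}|}{|V|},\qquad
\tQ(K)=\frac{\widehat Q_Y(K)}{\widehat Q_{X+\hG}(K)},
\]
with $0/0=0$. This is the estimator of \cite{abc}, with a margin wide enough for both terms to be computed from the pictures in $W$.

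The crystals see a test set only through its sum with a copy of $C$, so we count such sums. For non--empty compact $K,K'$ and $\kappa>0$, let $\Delta_\kappa(K,K')$ be the least $\eps\ge0$ such that
\[
K+\kappa C\subseteq K'+(\kappa+\eps)C\quad\text{and}\quad K'+\kappa C\subseteq K+(\kappa+\eps)C .
\]
This is a pseudometric, it is non--increasing in $\kappa$, and
\begin{equation}\label{eq:Delta}
d_{K'}(x)\le\max\{d_K(x),\kappa\}+\Delta_\kappa(K,K').
\end{equation}

\begin{pro}\label{pro:entropy}
For $0<\eps\le1$, the non--empty compact subsets of $I_r$ can be divided into at most $\exp(c/a(\eps))$ classes of $\Delta_1$--diameter at most $\eps$.
\end{pro}

\begin{proof}
The classes are refined one scale at a time, while $\kappa$ increases slightly.

\step1 Let $\frac12\le\kappa\le1$ and $\eps\le\frac1{16}$. Let $\mathcal F$ be a finite family of non--empty compact subsets of $I_r$. Suppose that its $\Delta_\kappa$--diameter is at most $\eps$ and that $\Delta_{\kappa+3\eps}>\eps/4$ between distinct members. We show that
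\begin{equation}\label{eq:refine}
\#\mathcal F\le\exp(c/a(\eps)).
\end{equation}

Put $\delta=\eps/20$. For $K\in\mathcal F$, a \emph{$K$--pair} is a pair $(y,x)$ with $y\in K$ and
\[
\|x-y\|=d_K(x)\in[\kappa+2\eps,\kappa+3\eps].
\]
Its midpoint is denoted by $\bar x$. The lenses $L_\delta(y,\bar x)$ and $L_\delta(\bar x,x)$ lie in $I_{r+2}$. They have volume $\gtrsim a(\eps)$, by Propositions~\ref{pro:caps} and~\ref{pro:lens}. For each $K$ fix a maximal collection of $K$--pairs $(y_i,x_i)$ whose lenses $L_\delta(\bar x_i,x_i)$ are disjoint. It has $\lesssim1/a(\eps)$ members.

Let $\Pi$ be a Poisson process on $I_{r+2}$ with intensity $1/a(\eps)$. Call $K$ \emph{good} if $\Pi$ meets all the lenses $L_\delta(y_i,\bar x_i)$ of its collection. Each lens is met with probability $\gtrsim1$. Increasing events of a Poisson process are positively correlated (the Harris--FKG inequality, \cite[Theorem 20.4]{lp17}). Hence
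\begin{equation}\label{eq:good}
\bbP(K\text{ is good})\ge\exp(-c/a(\eps)).
\end{equation}

Let $K$ be good and let $(y,x)$ be any $K$--pair. By maximality there are $i$ and a point $z\in L_\delta(\bar x,x)\cap L_\delta(\bar x_i,x_i)$. Choose $w\in\Pi\cap L_\delta(y_i,\bar x_i)$. Then
\begin{align*}
\|w-y_i\|+\|z-w\|+\|x_i-z\|&\le d_K(x_i)+2\delta,\\
\|z-y\|+\|x-z\|&\le d_K(x)+\delta,\\
\|z-y\|+\|x_i-z\|&\ge d_K(x_i).
\end{align*}
Adding the first two inequalities and subtracting the third, we get
\begin{equation}\label{eq:witness}
d_K(w)+\|x-w\|\le d_K(x)+3\delta .
\end{equation}
Let $d_*=\min_{K'\in\mathcal F}d_{K'}$. Since $d_K(x)>\kappa+\eps$, \eqref{eq:Delta} gives $d_*(x)\ge d_K(x)-\eps$. Together with \eqref{eq:witness} and $d_*(x)\le d_*(w)+\|x-w\|$, this yields
\begin{equation}\label{eq:small}
0\le d_K(w)-d_*(w)\le\eps+3\delta=23\delta .
\end{equation}

Attach to each $K\in\mathcal F$ the labels
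\[
\min\bigl\{\lfloor(d_K(w)-d_*(w))/\delta\rfloor,\ 24\bigr\},\qquad w\in\Pi .
\]
Suppose that two good sets $K,K'$ have the same labels, and let $d_K(x)\le\kappa+3\eps$. If $d_K(x)<\kappa+2\eps$, then $d_{K'}(x)\le\kappa+3\eps$ by \eqref{eq:Delta}. Otherwise $x$ belongs to a $K$--pair, and we take $w$ as above. By \eqref{eq:small} the common label at $w$ is below $24$, so $d_{K'}(w)\le d_K(w)+\delta$. Then \eqref{eq:witness} gives $d_{K'}(x)\le d_K(x)+4\delta$. By symmetry $\Delta_{\kappa+3\eps}(K,K')\le4\delta<\eps/4$, and hence $K=K'$.

So at most $25^{\#\Pi}$ members of $\mathcal F$ are good. Since $\bbE\,25^{\#\Pi}=\exp(24|I_{r+2}|/a(\eps))$, \eqref{eq:refine} follows from \eqref{eq:good}.

\step2 Put $\eps_j=2^{-j-4}$, $\kappa_0=\frac12$ and $\kappa_{j+1}=\kappa_j+3\eps_j$, so that $\kappa_j<1$ for all $j$. By compactness in the Hausdorff metric, there is a finite partition into classes of $\Delta_{\kappa_0}$--diameter at most $\eps_0$.

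In a class of $\Delta_{\kappa_j}$--diameter at most $\eps_j$, take a maximal subfamily whose mutual $\Delta_{\kappa_{j+1}}$--distances exceed $\eps_j/4$. By \eqref{eq:refine}, the class splits into at most $\exp(c/a(\eps_j))$ classes of $\Delta_{\kappa_{j+1}}$--diameter at most $\eps_{j+1}$. After $j$ rounds the classes have $\Delta_1$--diameter at most $\eps_j$. By Proposition~\ref{pro:caps}, the logarithm of their number is
\[
\lesssim1+\sum_{i<j}\frac1{a(\eps_i)}\lesssim\frac1{a(\eps_j)} .
\]
It remains to choose the first $j$ with $\eps_j\le\eps$.
\end{proof}

Define
\[
\omega(n)=\inf_{0<\eps\le1}\Bigl\{\eps+\int_\eps^1\frac{dt}{\sqrt{n\,a(t)}}\Bigr\}.
\]
Since $a$ is bounded, both $\omega(n)$ and $\psi_{1/2}(n)$ are $\gtrsim n^{-1/2}$. With $\eps=\psi_{1/2}(n)$, the integrand is at most $\eps/t$ for $t>\eps$, by \eqref{eq:psi}. Hence
\begin{equation}\label{eq:omega}
\omega(n)\lesssim\psi_{1/2}(n)\log n .
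\end{equation}
If $a(t)\gtrsim t^\alpha$, then $\omega(n)$ is at most of order $n^{-1/2}$, $n^{-1/2}\log n$ or $n^{-1/\alpha}$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$.

\begin{teo}\label{teo:rateB}
Let $\cC=\{C\}$ for a convex body $C$, and assume (A-1)--(A-4).
\begin{itemize}
\item[(1)] For every $x>0$, with probability at least $1-e^{-x}$,
\[
\sup_{K\subseteq I_R}|\tQ(K)-Q_B(K)|\le c\bigl(\omega(n)+\sqrt{x/n}\bigr).
\]
\item[(2)] The minimax risk satisfies
\[
\frac{\psi_{1/2}(n)}{(\log n)^{6(d-1)}}\ \lesssim\ \cR_B(n)\ \lesssim\ \omega(n)\ \lesssim\ \psi_{1/2}(n)\log n .
\]
\item[(3)] If $d=2$, or if $C$ is rounded and $d\ne5$, then $\cR_B(n)\asymp\omega(n)\asymp n^{-\min\{1/2,\,2/(d-1)\}}$.
\end{itemize}
\end{teo}

\begin{proof}
The first two steps prove (1), and the third proves the lower bounds.

\step1 For compact, possibly empty, sets $J\subseteq I_{2R}$ and $K\subseteq I_R$, let
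\[
\Sigma(J,K)=\frac{|V\setminus((X+\check J)\cup(B+\check K))|}{|V|},\qquad
\mathcal D=\sup_{J,K}|\Sigma(J,K)-Q_X(J)Q_B(K)| .
\]
By (A-2), $\bbE\,\Sigma(J,K)=Q_X(J)Q_B(K)$.

We have $G\subseteq\hG$ and $(X+\hG)\cap W_{2R}\subseteq Y$. So $Y$ and $(X+\hG)\cup B$ coincide on $W_{2R}$. Given $K$, take $J=K+(-\hG)$. Then
\[
\widehat Q_Y(K)=\Sigma(J,K),\qquad\widehat Q_{X+\hG}(K)=\Sigma(J,\emptyset).
\]
Thus $0\le\tQ(K)\le1$ and $\Sigma(J,K)=\tQ(K)\Sigma(J,\emptyset)$. It follows that
\begin{align*}
Q_X(J)\,|\tQ(K)-Q_B(K)|&\le|Q_X(J)-\Sigma(J,\emptyset)|+|\Sigma(J,K)-Q_X(J)Q_B(K)|\\
&\le2\mathcal D .
\end{align*}
By (A-4), the supremum in (1) is at most $2\mathcal D/q$.

\step2 Divide $V$ into unit cubes $z+[0,1]^d$, $z\in\bbZ^d$. Let $\phi_z(J,K)\in[0,1]$ be the contribution of one cube to $|V|\,\Sigma(J,K)$. It is determined by $X$ and $B$ on $z+I_{2R+1}$. Group the cubes by the residue of $z$ modulo $6R$. By (A-2) and (A-3), the processes $\phi_z$ within a group are independent and identically distributed.

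By \eqref{eq:local}, in $\phi_z$ we may replace each of $X$ and $B$ by a set of the form $F+C$, with $F\subseteq z+I_{2R+3}$ compact. Proposition~\ref{pro:kneser} then gives, almost surely and for all arguments,
\begin{equation}\label{eq:lip}
|\phi_z(J,K)-\phi_z(J',K')|\lesssim\Delta_1(\check J,\check J')+\Delta_1(\check K,\check K').
\end{equation}
Here the empty set is at distance $0$ from itself and at infinite distance from the other sets. By Propositions~\ref{pro:entropy} and~\ref{pro:caps}, the pairs $(J,K)$ split into $N(t)\le\exp(c/a(t))$ non--random classes on which every $\phi_z$ oscillates by at most $t$.

For $k$ independent copies of such a $[0,1]$--valued process, symmetrization and Dudley's chaining bound (see \cite[Chapters 4 and 5]{wai19}) give
\[
\bbE\sup_{J,K}\Bigl|\sum_z(\phi_z-\bbE\phi_z)\Bigr|\lesssim k\eps+\sqrt k\int_\eps^1\sqrt{\log(2N(t))}\,dt,\qquad0<\eps\le1 .
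\]
Each group has $k\le n$ members, so this expectation is $\lesssim n\,\omega(n)$. By the bounded differences inequality, the supremum exceeds its mean by more than $\sqrt{nx'}$ with probability at most $e^{-x'}$. Take $x'=x+d\log(6R)$ and sum over the at most $(6R)^d$ groups. Since $|V|\gtrsim n$ and $\omega(n)\gtrsim n^{-1/2}$, statement (1) follows. Integrating over $x$ and using \eqref{eq:omega} gives the upper bounds in (2) and (3).

\step3 We show that
\begin{equation}\label{eq:lowB}
\cR_B(n)\gtrsim\sqrt{m/n}\ \rho(m),\qquad1\le m\le n .
\end{equation}
Fix an $m$--system and put $\gamma=\sqrt{m/n}$. Let $X=\emptyset$ and $G=\{0\}$. For $\sigma\in\{-1,1\}^m$, let $B$ be the Boolean model of Remark~\ref{oss:boolean} with $\lambda_i=\lambda(1+\gamma\sigma_i)/m$, and write $Q_\sigma$ for $Q_B$. By \eqref{eq:mask} and \eqref{eq:boolean},
\[
-\log Q_\sigma(\check\Gamma_S)=\frac\lambda m\sum_i(1+\gamma\sigma_i)\bigl(|F_i|+|P_i|\,\mathbf 1_{\{i\in S\}}\bigr).
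\]
Given $\sigma$ and $\sigma'$, evaluate $\log(Q_{\sigma'}/Q_\sigma)$ at $\check\Gamma_S$ for $S=\{i:\sigma_i>\sigma_i'\}$ and for $S=\{i:\sigma_i<\sigma_i'\}$. The two values differ by $\frac{2\lambda\gamma}m\sum_{i:\sigma_i\ne\sigma_i'}|P_i|$. All the probabilities involved are at least $q$, so
\begin{equation}\label{eq:sep}
\max_S|Q_\sigma(\check\Gamma_S)-Q_{\sigma'}(\check\Gamma_S)|\ge\frac{q\lambda\gamma}m\sum_{i:\sigma_i\ne\sigma_i'}|P_i| .
\end{equation}

We conclude by Assouad's method (see \cite[Chapter 2]{tsy09}). Given an estimator $\widehat Q$, let $\widehat\sigma$ minimize $\max_S|\widehat Q(\check\Gamma_S)-Q_{\widehat\sigma}(\check\Gamma_S)|$. By \eqref{eq:sep} and the triangle inequality, the error of $\widehat Q$ under $\sigma$ is at least
\[
\frac{q\lambda\gamma}{2m}\sum_i|P_i|\,\mathbf 1_{\{\widehat\sigma_i\ne\sigma_i\}} .
\]
The data are a function of the germs in $W+I_{17}$. Put $\mu=\lambda|W+I_{17}|/m$. If $\sigma$ and $\sigma'$ differ in one coordinate, the two Poisson laws of these germs have Hellinger affinity
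\[
\exp\Bigl(-\frac\mu2\bigl(\sqrt{1+\gamma}-\sqrt{1-\gamma}\bigr)^2\Bigr)\ge\exp(-\mu\gamma^2)\gtrsim1 .
\]
The two error probabilities of any test add up to at least half the squared affinity. So $\bbP(\widehat\sigma_i\ne\sigma_i)\gtrsim1$ for each $i$ when $\sigma$ is uniformly distributed. This proves \eqref{eq:lowB}.

The lower bound in (2) follows from \eqref{eq:lowB} and Proposition~\ref{pro:lower} with $\nu=\frac12$. The lower bound in (3) follows from \eqref{eq:lowB} with $m=1$ and $m=n$, and Proposition~\ref{pro:upper}.
\end{proof}

\begin{oss}
The problem of testing whether the nucleation is of a given type, for instance a Boolean model, is raised in \cite{abc}. Under the assumptions of Theorem~\ref{teo:rateB}, reject the hypothesis when $\tQ$ is farther than the bound in (1) from every $Q_B$ of that type. This test has level at most $e^{-x}$. It has power at least $1-e^{-x}$ against each alternative whose uniform distance from the hypothesis, over compact subsets of $I_R$, exceeds twice that bound. We have not tried to make the constant $c$ numerically useful.
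\end{oss}

\begin{oss}
Nuclei with no minimal shape, such as points or fibres, can be treated by dilating the pictures first, since $Y+C=((X+C)+G)\cup(B+C)$. The dilated pictures are known on $W_1$. Whenever the dilated model satisfies (A-1)--(A-4), Theorem~\ref{teo:rateB}(1) applies to it and estimates $Q_B(K+\check C)$ uniformly over compact $K\subseteq I_R$.
\end{oss}

Finally, the upper bounds extend to convex nuclei of varying form and orientation.

\begin{cor}
Assume (A-1)--(A-4), and let every member of $\cC$ be convex and contain a Euclidean ball of radius $r>0$. Then $\bbE\,\ell(\hG)\lesssim n^{-1/(d-1)}$ and
\[
\bbE\sup_{K\subseteq I_R}|\tQ(K)-Q_B(K)|\lesssim
\begin{cases}n^{-1/2},&d=2,\\ n^{-1/2}\log n,&d=3,\\ n^{-1/(d-1)},&d\ge4.\end{cases}
\]
\end{cor}

\begin{proof}
Fix a finite Euclidean $r/2$--net of $I_2$. For $y$ in the net, let $C_y$ be the convex hull of the origin and the ball with centre $y$ and radius $r/2$, scaled by $\frac18$. If $x$ belongs to a member of $\cC$, then by convexity some $x+C_y$ lies in that member. After translation, each $C_y$ lies in $I_1$ and has the origin in its interior. So every $\cC$--set is a $\cC'$--set for a finite class $\cC'=\{C_1,\dots,C_k\}$ of convex bodies depending only on $d$ and $r$.

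A compact $\cC'$--set has the form $\bigcup_j(F_j+C_j)$ with $F_j$ compact. Hence the function $\rho$ of $\cC'$ is at most the sum of those of the classes $\{C_j\}$. Each $C_j$ has $a(t)\gtrsim t^{d-1}$, so the first bound follows from Theorem~\ref{teo:optimal} and Proposition~\ref{pro:upper}.

For the second bound, \eqref{eq:lip} holds with $\Delta_1$ replaced by the sum of the pseudometrics of $C_1,\dots,C_k$. The common refinement of the partitions from Proposition~\ref{pro:entropy} gives $\log N(t)\lesssim t^{-(d-1)}$. Steps (1) and (2) of the proof of Theorem~\ref{teo:rateB} then apply with $t^{d-1}$ in place of $a(t)$.
\end{proof}

\end{document}
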